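\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\WW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\sss}{\mathfrak s}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Long-time limits of convex mini-batch descent]{Every contraction semiflow on a bounded convex set is a long-time limit of convex mini-batch descent}
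\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mini-batch descent with a small waiting time $\eps$ is known to follow the gradient flow of a convex potential on bounded time intervals. This paper studies what it can do afterwards. We consider finitely many convex batch potentials, bounded below and with bounded Lipschitz gradients, whose average has a nonempty bounded set of minimizers. We determine all deterministic mean-square limits of the motion along this set when time is accelerated by a factor $\tau_\eps$. Every such limit is a contraction semiflow. Conversely, every contraction semiflow on a bounded closed convex subset of a Hilbert space is such a limit for two batches on a larger space, with $\eps\tau_\eps$ diverging as slowly as one likes. This time scale is optimal: if $\eps\tau_\eps$ does not tend to infinity, all orbits of the limit converge weakly. For $\tau_\eps=1/\eps$, the gradient flow of a Lipschitz convex function $V$ occurs if and only if $e^{-V/\nu}$ is concave for some $\nu>0$. In finite dimension, we construct a single problem that produces all contraction semiflows on its set of minimizers along subsequences.
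\end{abstract}
\maketitle

\section{Introduction}
Random selection of data is the usual way to lower the cost of minimizing a loss made of many terms. If the selection is renewed often, the random choices average out and the method behaves like the gradient flow of the full loss. However, the noise never stops. When the loss has more than one minimizer, it can keep moving the trajectory long after the gradient flow has come to rest. This paper is about that motion in the convex case.
\smallbreak
Our starting point is the work of Dom\'inguez Corella and Hern\'andez \cite{DH}. Their \textit{mini-batch descent flow} follows the gradient flow of a randomly chosen convex potential for a waiting time $\eps$ and then draws again. For Lipschitz potentials and locally integrable variance, they bound the mean-square distance to the full gradient flow by a multiple of $\eps$ on each bounded interval \cite[Theorem 2.4]{DH}. For inf-compact potentials, they deduce that the trajectory comes arbitrarily close to the minimizer $u^*$ selected by the gradient flow, and they prove the same for a randomized minimizing movement \cite[Theorems 2.6 and 2.7]{DH}. In these statements, time is fixed before $\eps$ tends to zero.
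\smallbreak
We ask how much of this survives when the horizon grows as $\eps\to0^+$. Noise that is tangent to the set of minimizers can obviously make the trajectory diffuse along it. When the noise is orthogonal to this set, one could hope that the trajectory stays near $u^*$, or settles at another minimizer, or at least follows the gradient flow of a corrected convex loss. We show that all three can fail for two smooth convex batches that differ by a linear function. In fact, the only property of convex gradient flows that passes to deterministic long-time limits is that they are contraction semiflows. Rigid rotations and the Schr\"odinger group both occur.
\smallbreak
We also locate the time at which this freedom appears. Nothing moves along the minimizers before times of order $1/\eps$. At times of order $1/\eps$, the orbits of a limit must come to rest, and we identify the Lipschitz convex functions whose gradient flows occur. Allowing any divergent multiple of $1/\eps$ gives every contraction semiflow. The precise statements are in the next section. We first place them in the literature.
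\smallbreak
The slow drift of stochastic gradient descent along a manifold of minimizers was studied in \cite{BGVV,DML}. Building on \cite{Ka}, Li, Wang and Arora \cite{LWA} computed its limit on the time scale $1/\eps$ for $C^3$ losses whose Hessian is nondegenerate in the normal directions. Their drift formula suggests the expression \eqref{drift} on which our construction is based. Their theorem does not apply to our potentials, which are degenerate and act on longer time scales, so we prove a separate averaging result.
\smallbreak
It is known that this drift need not be a gradient. Anisotropic noise can sustain circulating currents \cite{CS}; a cycling example was observed numerically in \cite[Appendix F.2]{DML}, and a rigorous one is given in \cite{LWA}. Those examples are not convex. Convexity forces two trajectories with the same batches never to move apart, which rules out most vector fields. The question answered here is whether it rules out anything else.
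\smallbreak
Two convex examples are related to our results on asymptotic behavior. In \cite{CRW}, the limit cycles of under-relaxed cyclic projections accumulate on a whole segment of least squares solutions as the relaxation parameter vanishes. In \cite{Ko}, a mini-batch method with decreasing steps accumulates on an interval of minimizers, with the noise acting along that interval. Theorem \ref{th:universal}(ii) gives a conclusion of the first kind for independent sampling, orthogonal noise and any compact convex set. On the technical side, we use Fitzpatrick's representation of monotone operators by convex functions \cite{Fi}.
\smallbreak
Section \ref{sec:main} sets up the problem and states the results. Section \ref{sec:restrictions} proves the restrictions that all limits obey, and Section \ref{sec:construction} constructs the potentials. Section \ref{sec:applications} applies the results to modified losses, sparse selection and the Schr\"odinger equation. The Appendix contains an estimate for large times.

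\section{Formulation of the Problem and Main Results}\label{sec:main}
Let $\HH$ be a real Hilbert space with norm $|\cdot|$. By a \textit{smooth problem} we mean positive probabilities $\pi_1,\dots,\pi_m$ with sum one, together with convex differentiable batch potentials $\Phi_1,\dots,\Phi_m:\HH\to\R$, bounded below, such that for some $L>0$,
\begin{align}\label{smooth}
|\nabla\Phi_j(v)|\le L,\qquad |\nabla\Phi_j(v)-\nabla\Phi_j(v')|\le L|v-v'|\qquad\forall v,v'\in\HH,
\end{align}
and such that $\Phi:=\sum_j\pi_j\Phi_j$ has a nonempty bounded set of minimizers $S$. A smooth problem meets the hypotheses of all the finite-time convergence theorems in \cite{DH}. In finite dimension, $\Phi$ is also inf-compact.

We write $u$ for the solution of $\dot u=-\nabla\Phi(u)$ with $u(0)=u_0$. The variance measure of \cite{DH} is
\[
\Lambda(v)=\sum_{j=1}^m\pi_j|\nabla\Phi_j(v)-\nabla\Phi(v)|^2 .
\]
It is constant on $S$ by Lemma \ref{lem:basic}(iii), and we denote this constant by $\Lambda_*$.
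\smallbreak
For a waiting time $\eps\in(0,1/L]$, let $Q_j:\HH\to\HH$ be given by one of the following rules:
\begin{itemize}
\item[(a)] the time-$\eps$ map of $\dot v=-\nabla\Phi_j(v)$ (mini-batch descent flow);
\item[(b)] $(I+\eps\nabla\Phi_j)^{-1}$ (mini-batch minimizing movement);
\item[(c)] $I-\eps\nabla\Phi_j$ (stochastic gradient descent).
\end{itemize}
Let $j_1,j_2,\dots$ be independent with $\mathbb P(j_k=j)=\pi_j$. For $x\in\HH$, set
\[
v_0:=x,\qquad v_k:=Q_{j_k}(v_{k-1}),\qquad v^x_\eps(t):=v_{\lfloor t/\eps\rfloor}.
\]
The time interpolations used in \cite{DH} differ from this one by at most $L\eps$. All results below hold for each of the three rules, and the potentials we construct do not depend on the rule.

\subsection{Long-time limits}
Let $\tau_\eps\to+\infty$ as $\eps\to0^+$. We call a family of maps $T(t):S\to\HH$, $t\ge0$, a \textit{long-time limit on the time scale $\tau_\eps$} if
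\begin{align}\label{limit}
\lim_{\eps\to0^+}\ \sup_{t\in[0,t_0]}\E\big|v_\eps^x(\tau_\eps t)-T(t)x\big|^2=0\qquad\forall x\in S,\quad\forall t_0>0.
\end{align}
Limits along a sequence of waiting times are defined in the same way. By definition these limits are deterministic; random limits are not considered in this paper.

A \textit{contraction semiflow} on a closed convex set $S$ is a family of nonexpansive maps $T(t):S\to S$ with continuous orbits, $T(0)=I$ and $T(t+t')=T(t')T(t)$. By the theorem of K\=omura and Crandall--Pazy \cite[Th\'eor\`emes 3.1 and 4.1]{Br}, these are exactly the solution maps of the equations
\begin{align}\label{monotone}
\dot x\in-Bx,\qquad B\text{ maximal monotone},\qquad\overline{\dom B}=S.
\end{align}

\begin{thrm}\label{th:necessary}
Every long-time limit $T$ of a smooth problem is a contraction semiflow on $S$. If $\HH$ is finite dimensional, $u_0\in\HH$ and $u^*:=\lim_{t\to\infty}u(t)$, then $\E|v_\eps^{u_0}(\tau_\eps t)-T(t)u^*|^2\to0$ for each $t>0$. Both statements also hold along sequences.
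\end{thrm}
\begin{proof}
See Subsection \ref{sub:basic}.
\end{proof}

Our main result is the converse. We call a smooth problem \textit{additive} if it has two batches $\Phi\pm\langle\xi,\cdot\rangle$, each of probability $1/2$, where the vector $\xi$ is orthogonal to $S$. Then $\Lambda\equiv|\xi|^2$, and both batch potentials are constant on $S$. Below, a space $\XX$ is identified with the first factor of a product.

\begin{thrm}\label{th:main}
Let $S$ be a nonempty bounded closed convex subset of a real Hilbert space $\XX$, and let $T$ be a contraction semiflow on $S$. Let $\omega(\eps)\to+\infty$ as $\eps\to0^+$. There is an additive smooth problem on $\XX^3\times\R^3$ whose set of minimizers is $S$ and which has $T$ as its long-time limit, on a time scale satisfying
\[
\tau_\eps\le\omega(\eps)/\eps\qquad\text{for all small }\eps>0.
\]
\end{thrm}
\begin{proof}
This is deduced from Proposition \ref{prop:tracking} in Subsection \ref{sub:proofs}.
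\end{proof}

\subsection{The critical time scale}
The factor $\omega(\eps)$ cannot be removed from Theorem \ref{th:main}.

\begin{thrm}\label{th:scale}
Let $T$ be a long-time limit of a smooth problem on the time scale $\tau_\eps$, with the full limit $\eps\to0^+$ in \eqref{limit}.
\begin{itemize}
\item[(i)] If $\liminf_{\eps\to0^+}\eps\tau_\eps=0$, then $T(t)=I$ for all $t\ge0$.
\item[(ii)] If $\liminf_{\eps\to0^+}\eps\tau_\eps<+\infty$, then $|T(t+h)x-T(t)x|\to0$ as $t\to\infty$, for all $x\in S$ and $h>0$. Moreover, every orbit converges weakly to a rest point of $T$.
\item[(iii)] If $\tau_\eps=1/\eps$, then
\begin{align}\label{joint}
|T(t)x-T(t')x'|^2\le|x-x'|^2+\Lambda_*\big(\sqrt t-\sqrt{t'}\big)^2\qquad\forall x,x'\in S,\quad\forall t,t'\ge0.
\end{align}
\end{itemize}
\end{thrm}
\begin{proof}
This is deduced from Lemma \ref{lem:coupling} in Subsection \ref{sub:coupling}.
\end{proof}

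For gradient flows of Lipschitz convex functions, the critical scale can be described completely.

\begin{thrm}\label{th:gradient}
Let $S\subset\XX$ be as in Theorem \ref{th:main}, and let $V:S\to\R$ be convex and Lipschitz. Denote by $T_V$ the gradient flow of $V$, extended by $+\infty$ outside $S$.
\begin{itemize}
\item[(i)] If $T_V$ is the long-time limit of a smooth problem on the time scale $1/\eps$, then $e^{-V/\nu}$ is concave on $S$ for every $\nu>\Lambda_*/2$.
\item[(ii)] If $e^{-V/\nu}$ is concave on $S$ for some $\nu>0$, then $T_V$ is the long-time limit on the time scale $1/\eps$ of an additive smooth problem on $\XX\times\R$ with $\Lambda_*=4\nu$.
\end{itemize}
\end{thrm}
\begin{proof}
Item (i) is proved in Subsection \ref{sub:coupling}, and item (ii) in Subsection \ref{sub:proofs}.
\end{proof}

We do not know which other semiflows occur on the scale $1/\eps$.

\subsection{Asymptotic behavior}
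The last result shows that the limits $\eps\to0^+$ and $t\to\infty$ in \cite[Theorems 2.6(ii) and 2.7]{DH} cannot be exchanged. In the opposite order, any minimizer can be selected, whatever the initial datum.

\begin{thrm}\label{th:universal}
Let $S\subset\R^n$ be nonempty, compact and convex, and let $\omega(\eps)\to+\infty$ as $\eps\to0^+$. There are an additive smooth problem on $\R^{3n+3}$ with set of minimizers $S$, and a time scale with $\tau_\eps\le\omega(\eps)/\eps$ for small $\eps$, such that:
\begin{itemize}
\item[(i)] every contraction semiflow on $S$ is a long-time limit on this time scale along some sequence $\eps_k\to0^+$;
\item[(ii)] for every $x^*\in S$ there is a sequence $\eps_k\to0^+$ with
\[
\lim_{k\to\infty}\ \sup_{u_0\in\R^{3n+3}}\ \limsup_{t\to\infty}\ \E\big|v^{u_0}_{\eps_k}(t)-x^*\big|^2=0.
\]
\end{itemize}
\end{thrm}
\begin{proof}
This is deduced from Proposition \ref{prop:tracking} and Lemma \ref{lem:distance} in Subsection \ref{sub:proofs}.
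\end{proof}

\section{Restrictions on long-time limits}\label{sec:restrictions}
Throughout this section a smooth problem is fixed, and we normalize $\min\Phi=0$. The letter $K$ denotes constants depending only on $L$.

\subsection{Basic estimates}\label{sub:basic}
Each map $Q_j$ is nonexpansive; for rule (c) this follows from the Baillon--Haddad theorem \cite{BC}. Under each rule, $Q_j(v)=v-\eps\gamma_j(v)$, where $\gamma_j(v)$ is an average of gradients $\nabla\Phi_j(v')$ at points with $|v'-v|\le L\eps$. Convexity and \eqref{smooth} give
\[
\langle\nabla\Phi_j(v'),a-b\rangle\le\Phi_j(a)-\Phi_j(b)+\tfrac L2|b-v'|^2.
\]
Averaging, we get
\begin{align}\label{three}
\langle\gamma_j(v),a-b\rangle\le\Phi_j(a)-\Phi_j(b)+\tfrac L2\big(|b-v|+L\eps\big)^2\qquad\forall a,b,v\in\HH.
\end{align}
With $b=v$, this implies
\begin{align}\label{onestep}
\sum_j\pi_j|Q_j(v)-a|^2\le|v-a|^2+2\eps\big(\Phi(a)-\Phi(v)\big)+K\eps^2.
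\end{align}
Finally, restarting the scheme from a point $z$ at time $t$, with the same future batches, shows that
\begin{align}\label{restart}
\|v^x_\eps(t+t')-a\|_{L^2}\le\|v^x_\eps(t)-z\|_{L^2}+\|v^z_\eps(t')-a\|_{L^2}+L\eps.
\end{align}
Here and below, $L^q$ norms refer to the probability space.

\begin{lmm}\label{lem:basic}
The following estimates hold.
\begin{itemize}
\item[(i)] $\E|v^{u_0}_\eps(t)-u(t)|^2\le K\eps t$ for all $u_0\in\HH$ and $t\ge0$.
\item[(ii)] If $v_0\in S$, then $\sum_{k<n}\E\Phi(v_k)\le Kn\eps$ for all $n$.
\item[(iii)] Each $\nabla\Phi_j$ has a constant value $\xi_j$ on $S$, and $\sum_j\pi_j|\nabla\Phi_j(v)-\xi_j|^2\le2L\Phi(v)$ for all $v\in\HH$.
\end{itemize}
\end{lmm}
\begin{proof}
Item (i) is essentially the estimate of \cite{DH}. Put $u_k:=u(k\eps)$. Then $u_{k+1}=u_k-\eps\gamma$, where $\gamma$ satisfies \eqref{three} for $\Phi$ at the point $u_k$. We have
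\[
|v_{k+1}-u_{k+1}|^2\le|v_k-u_k|^2+2\eps\langle\gamma_{j_{k+1}}(v_k),u_k-v_k\rangle+2\eps\langle\gamma,v_k-u_k\rangle+4L^2\eps^2.
\]
Apply \eqref{three} to both inner products. The values of the potentials cancel in expectation, so each step adds at most $K\eps^2$. Between grid points, $u$ is $L$-Lipschitz. This proves (i). Item (ii) follows by summing \eqref{onestep} with $a=v_0$.

For (iii), fix $z\in S$ and set $\xi_j:=\nabla\Phi_j(z)$. The function $D_j:=\Phi_j-\Phi_j(z)-\langle\xi_j,\cdot-z\rangle$ is nonnegative and has an $L$-Lipschitz gradient, so $|\nabla D_j|^2\le2LD_j$. Since $\sum_j\pi_jD_j=\Phi$, the inequality follows. Its right-hand side vanishes on $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:necessary}]
The step functions $t\mapsto\E v_\eps^x(\tau_\eps t)$ have jumps of size at most $L\eps$ and converge locally uniformly to $T(\cdot)x$. Hence the orbits are continuous. Lemma \ref{lem:basic}(ii) gives $\int_0^{t_0}\Phi(T(t)x)\,dt=0$ for all $t_0$, so the orbits lie in $S$. The maps $T(t)$ are nonexpansive because the maps $Q_j$ are. The semigroup law follows from \eqref{restart}, used at the times $\tau_\eps t$ and $\tau_\eps t'$ with $z=T(t)x$ and $a=T(t')z$.

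In finite dimension, $u(t)$ converges to a point $u^*\in S$. Use \eqref{restart} at the times $t_1$ and $\tau_\eps t-t_1$ with $z=u^*$. By Lemma \ref{lem:basic}(i) and \eqref{limit},
\[
\limsup_{\eps\to0^+}\|v_\eps^{u_0}(\tau_\eps t)-T(t)u^*\|_{L^2}\le|u(t_1)-u^*|.
\]
Now let $t_1\to\infty$. The same arguments apply along a sequence.
\end{proof}

\subsection{Comparison of two waiting times}\label{sub:coupling}
The restrictions at the critical scale come from running the scheme with two different waiting times and almost proportional noises.

\begin{lmm}\label{lem:coupling}
For all $x,x'\in S$, $t>0$ and rational $a,b>0$,
\[
\limsup_{\eps\to0^+}\big|\E v^x_{a\eps}(t/\eps)-\E v^{x'}_{b\eps}(t/\eps)\big|^2\le|x-x'|^2+\Lambda_*\big(\sqrt a-\sqrt b\big)^2t.
\]
\end{lmm}
\begin{proof}
Take $N$ such that $N/a$ and $N/b$ are positive integers, and divide time into blocks of length $h:=N\eps$. In one block the two schemes draw strings of $N/a$ and $N/b$ batches. Let $\zeta$ and $\zeta'$ be the sums of the vectors $\xi_j$ over these strings, each divided by the square root of the length of its string. Both are centered, have the same covariance, and lie in the span of $\xi_1,\dots,\xi_m$. By the central limit theorem and \cite[Theorem 6.9]{Vi}, their laws approach the same Gaussian in the quadratic Wasserstein distance. We can therefore couple the two strings so that $\delta_N:=\|\zeta-\zeta'\|_{L^2}\to0$ as $N\to\infty$. We use this coupling independently in each block, and keep $N$ fixed while $\eps\to0^+$.

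Consider one block. Let $v,v'$ be the positions at its beginning, and let $v-U$, $v'-U'$ be those at its end. Summing \eqref{three} over the block gives
\[
\E\langle U,v'-v\rangle\le h\,\E\big[\Phi(v')-\Phi(v)\big]+Kh^3,
\]
and the symmetric inequality holds for $U'$. Hence the mean-square distance increases over the block by at most $\E|U-U'|^2+Kh^3$.

Set $Z:=\eps\sqrt{aN}\,\zeta$ and $Z':=\eps\sqrt{bN}\,\zeta'$. Since $\E|\zeta|^2=\Lambda_*$,
\[
\|Z-Z'\|_{L^2}\le\eps\sqrt N\Big(\big|\sqrt a-\sqrt b\big|\sqrt{\Lambda_*}+\sqrt b\,\delta_N\Big).
\]
The vector $Z$ is obtained from $U$ by replacing each $\gamma_j$ with $\xi_j$. Within the block, $\gamma_j$ differs from $\nabla\Phi_j(v)$ by at most $L^2h$. By Lemma \ref{lem:basic}(iii),
\[
\E|U-Z|^2\le Kh^2\big(\E\Phi(v)+h^2\big).
\]
There are $\lfloor t/(N\eps^2)\rfloor$ complete blocks before time $t/\eps$. By Lemma \ref{lem:basic}(ii), the sum of $\E\Phi(v)$ over them is at most $Kt/\eps$. Thus the sums of $\E|U-Z|^2$, of $\E|U'-Z'|^2$ and of $h^3$ all tend to zero with $\eps$. In the last, incomplete block each scheme moves by at most $Lh$. Minkowski's inequality now yields
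\[
\limsup_{\eps\to0^+}\E\big|v^x_{a\eps}(t/\eps)-v^{x'}_{b\eps}(t/\eps)\big|^2\le|x-x'|^2+t\Big(\big|\sqrt a-\sqrt b\big|\sqrt{\Lambda_*}+\sqrt b\,\delta_N\Big)^2.
\]
The two means do not depend on the coupling. We conclude by Jensen's inequality and by letting $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scale}]
Lemma \ref{lem:basic}(i) gives $\E|v_\eps^x(\tau_\eps t)-x|^2\le K\eps\tau_\eps t$ for $x\in S$, which proves (i). If $\tau_\eps=1/\eps$, then $v^x_{a\eps}(1/\eps)\to T(a)x$ in mean square. Lemma \ref{lem:coupling} gives \eqref{joint} for positive rational times, and (iii) follows by continuity.

We turn to (ii). The function $t\mapsto|T(t+h)x-T(t)x|$ is nonincreasing. Suppose that, for some $x$ and $h$, it is bounded below by $\delta>0$. By (i), $\eps\tau_\eps\ge c>0$ for small $\eps$. Choose $\eps_i\to0^+$ with $\eps_i\tau_{\eps_i}$ bounded. After passing to a subsequence, the limit
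\[
\phi(a):=\lim_{i\to\infty}\big(\eps_i\tau_{a\eps_i}\big)^{-1}\in[0,a/c]
\]
exists for every rational $a>0$, and $\phi(1)>0$. By \eqref{limit}, $v^x_{a\eps_i}(t/\eps_i)\to T(\phi(a)t)x$ in mean square. Lemma \ref{lem:coupling} gives
\[
\big|T(\phi(a)t)x-T(\phi(b)t)x\big|^2\le\Lambda_*\big(\sqrt a-\sqrt b\big)^2t.
\]
If $\phi(a)\ne\phi(b)$, take $t=h/|\phi(a)-\phi(b)|$. The left-hand side is then at least $\delta^2$. So in all cases
\[
|\phi(a)-\phi(b)|\le\Lambda_*h\delta^{-2}\big(\sqrt a-\sqrt b\big)^2.
\]
Summing over the points $(l/n)^2$, $l=1,\dots,n$, gives $\phi(1)\le1/(cn^2)+\Lambda_*h\delta^{-2}/n$ for every $n$. This contradicts $\phi(1)>0$ and proves the first assertion.

By the demiclosedness of $I-T(h)$, every weak cluster point of an orbit is a rest point. The distance from an orbit to a rest point is nonincreasing, and $S$ is bounded. Weak convergence follows from Opial's lemma \cite{Op}.
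\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gradient}(i)]
Since $V$ is Lipschitz on $S$, it has at each $x\in S$ a subgradient $p(x)$ of minimal norm. The function $p$ is bounded, and $T_V(t)x=x-tp(x)+o(t)$ by \cite[Th\'eor\`eme 3.1]{Br}. Apply \eqref{joint} at the times $\lambda^2t$ and $t$, and let $t\to0^+$. This gives
\begin{align}\label{mult}
\langle p(x')-\lambda^2p(x),x'-x\rangle\ge-\nu(\lambda-1)^2\qquad\forall\lambda>0.
\end{align}
Let $f(\theta):=V(x_0+\theta d)$ be the restriction of $V$ to an open segment in $S$. Wherever $f$ is differentiable, $f'(\theta)=\langle p(x_0+\theta d),d\rangle$. Use \eqref{mult} at two such points $\theta$ and $\theta+h$, with $h>0$ small and $\lambda=1+hf'(\theta)/\nu$. We obtain
\[
f'(\theta+h)-f'(\theta)\ge hf'(\theta)^2/\nu-O(h^2),
\]
uniformly in $\theta$. Hence $f''\ge(f')^2/\nu$ as measures, and $(e^{-f/\nu})''=-\nu^{-1}e^{-f/\nu}\big(f''-(f')^2/\nu\big)\le0$.
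\end{proof}

After optimization in $\lambda$, inequality \eqref{mult} becomes the two-point case of the multiplicative cyclical monotonicity that Pal and Wong \cite{PW} associate with exponentially concave functions.

\section{Construction of the potentials}\label{sec:construction}
The idea is as follows. For a potential $\frac12\langle A(w)^{-1}y,y\rangle$ with noise in the variable $y$, the fluctuations of $y$ exert a mean force of order $\eps$ on $w$. This potential is convex when $A$ is concave. We choose $A$ so that the force is close to a skew-symmetric linear field plus the negative gradient of a Fitzpatrick function. Letting half of the variables $w$ relax quickly then leaves a prescribed monotone field on the other half.

These steps are accurate only as a parameter $s$ tends to zero. To obtain one potential for all $\eps$, we let $s$ depend very slowly on the variable dual to $y$, which preserves convexity.

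\subsection{An averaging principle}
Let $\WW,\YY$ be real Hilbert spaces, and let $\xi\in\YY\setminus\{0\}$. For operators on $\YY$, we write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the order of quadratic forms. We set $(a\otimes b)g:=\langle b,g\rangle a$.

If $A$ is bounded and self-adjoint with $A\succeq\mu I$, $\mu>0$, then the equation $AX+XA=Z$ has the unique solution $X=\int_0^\infty e^{-tA}Ze^{-tA}\,dt$, and $\|X\|_1\le\|Z\|_1/(2\mu)$. Denote by $G[A]$ the solution for $Z=\xi\otimes\xi$. Uniqueness and this bound give, for $A,A'\succeq\mu I$,
\begin{align}\label{lyap}
G[A]=A^{-1}G[A^{-1}]A^{-1},\qquad\|G[A]-G[A']\|_1\le\frac{|\xi|^2}{2\mu^2}\|A-A'\|.
\end{align}

Let $s_0\in(0,1]$. For $s\in(0,s_0]$, let $W_s\subset\WW$, and let $A_s$ map $\WW$ into the bounded self-adjoint operators on $\YY$. We call this family \textit{admissible} if, for some constant $K$:
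\begin{itemize}
\item[(A1)] $A_s$ is concave for the order $\preceq$ and $(K/s)$-Lipschitz, and $A_s(w)\preceq KI$ for all $w\in\WW$;
\item[(A2)] the sets $W_s$ are bounded and nondecreasing in $s$, the set $W_0:=\bigcap_sW_s$ is nonempty, and
\[
A_s(w)\succeq\tfrac s2I,\qquad\tr G[A_s(w)]\le K\qquad\forall w\in W_s;
\]
\item[(A3)] $s\mapsto A_s$ is continuous on $(0,s_0]$ for the norm $\sup_w\|A(w)\|/(1+|w|)$;
\item[(A4)] for each $w\notin W_0$ there is $s$ such that $A_s(w)\not\succeq0$.
\end{itemize}
For $w\in\WW$ and $\bar w\in W_s$, define
\begin{align}\label{drift}
\mathcal D_s(w,\bar w):=\tfrac12\tr\Big(\big(A_s(w)-A_s(\bar w)\big)\,G[A_s(\bar w)]\Big).
\end{align}

\begin{thrm}\label{th:averaging}
Let an admissible family be given, and let $\omega(\eps)\to+\infty$ as $\eps\to0^+$. There are an additive smooth problem $\Phi\pm\langle\xi,\cdot\rangle$ on $\WW\times\YY$ with set of minimizers $W_0\times\{0\}$, and a continuous nondecreasing function $\sss:(0,\infty)\to(0,s_0]$ with $\sss(0^+)=0$ and $\sss(\eps)^{-3}\le\omega(\eps)$ for small $\eps$, having the following property.

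For every $\kappa>0$ there are $K_\kappa,\eps_\kappa>0$ such that, if $\eps\le\eps_\kappa$, $s=\sss(\eps)$, and $\bar w:[0,\infty)\to W_s$ is a $\kappa$-Lipschitz curve satisfying, for a.e. $\theta$,
\begin{align}\label{VI}
\mathcal D_s(w,\bar w(\theta))\le\langle\dot{\bar w}(\theta),w-\bar w(\theta)\rangle+\kappa s^3(1+|w|)\qquad\forall w\in\WW,
\end{align}
then
\begin{align}\label{track}
\E\big|v_\eps^{(\bar w(0),0)}(\theta/\eps)-(\bar w(\theta),0)\big|^2\le K_\kappa s^3(1+\theta)\qquad\forall\theta\in[0,s^{-3}].
\end{align}
\end{thrm}

The proof occupies the rest of this subsection. From now on, $K$ denotes constants that may depend on the family, $\xi$, $\omega$ and $\kappa$, but not on $\eps$, $s$, the time, the curve or the points involved.
\smallbreak
Put $C_s:=s^{-3}A_s$. Then $G[C_s(w)]=s^3G[A_s(w)]$, so replacing $A_s$ with $C_s$ does not change \eqref{drift}. By (A1) and (A2), $C_s$ is $Ks^{-4}$-Lipschitz and $\|C_s(w)\|\le Ks^{-4}(1+|w|)$.

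By (A3), we can choose $s_0>s_1>\cdots\to0$ so that $C_s$ oscillates by at most $1/2$ on each interval $[s_{i+1},s_i]$, in the norm of (A3). Choose positive numbers $r_i$ with $r_0<\min\{1,|\xi|\}$ and $r_{i+1}\le r_i^4$, so small that $\min\{\omega(r),\log(1/r)\}\ge s_{i+1}^{-3}$ for all $r\le r_i$. Let $\sss$ be piecewise linear with $\sss(r_i)=s_i$, and equal to $s_0$ on $[r_0,\infty)$. Then
\begin{align}\label{slow1}
\sss(r)^{-3}\le\min\{\omega(r),\log(1/r)\}\qquad\forall r\le r_0.
\end{align}
For small $\eps$, the interval $[\eps,\eps^{1/4}]$ is covered by two consecutive intervals $[r_{i+1},r_i]$. Therefore
\begin{align}\label{slow2}
\|C_{\sss(r)}(w)-C_{\sss(\eps)}(w)\|\le1+|w|\qquad\forall r\in[\eps,\eps^{1/4}],\quad\forall w\in\WW.
\end{align}
For $v=(w,y)\in\WW\times\YY$, define $\ell_0:=0$ and
\begin{align}\label{potential}
\begin{gathered}
\ell_g(v):=\langle g,y\rangle-\tfrac12\big\langle C_{\sss(|g|)}(w)g,g\big\rangle\qquad(g\in\YY,\ g\ne0),\\
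\Psi:=\sup_{|g|\le|\xi|}\ell_g,\qquad\Phi(v):=\min_{v'}\Big\{\Psi(v')+\tfrac12|v-v'|^2\Big\}.
\end{gathered}
\end{align}

\begin{lmm}\label{lem:potential}
The batches $\Phi\pm\langle\xi,\cdot\rangle$ form an additive smooth problem whose set of minimizers is $W_0\times\{0\}$. Moreover,
\begin{align}\label{moreau}
\ell_g-K|g|^2\le\Phi\le\Psi\qquad\text{whenever }|g|\le|\xi|.
\end{align}
\end{lmm}
\begin{proof}
Each $\ell_g$ is convex by (A1). For $|g|\le|\xi|$, estimate \eqref{slow1} shows that $|\ell_g(0)|\le K$ and that $\ell_g$ has Lipschitz constant at most $|g|+K\sss(|g|)^{-4}|g|^2\le K|g|$. Thus $\Psi$ is finite, convex, Lipschitz and nonnegative. Its Moreau envelope $\Phi$ is convex, has a bounded $1$-Lipschitz gradient, and has the same minimizers \cite{BC}. The Lipschitz bound for $\ell_g$ gives \eqref{moreau}. Taking $g=\pm\xi$ there and using $C_{s_0}\preceq KI$, we see that both batch potentials are bounded below.

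If $y\ne0$, then $\ell_{ry}(w,y)>0$ for small $r>0$, by \eqref{slow1}. Also, $\Psi(w,0)=0$ if and only if $A_s(w)\succeq0$ for all $s\in(0,s_0]$. By (A2) and (A4), this means $w\in W_0$.
\end{proof}

Now let $\eps$ be small, and write $s:=\sss(\eps)$ and $C:=C_s$. The letter $M$ denotes quantities of the form $Ks^{-K}$. By \eqref{slow1}, $M\eps^\delta\to0$ for every $\delta>0$. Set
\[
\mathcal E(g):=|g|^2+\eps^{3/2}+\eps^{-1}|g|^5.
\]
The next lemma says that $\Phi$ behaves like $\frac12\langle C(w)^{-1}y,y\rangle$ at the scale of the noise.

\begin{lmm}\label{lem:quadratic}
For small $\eps$, all $g\in\YY$, all $v=(w,y)\in\WW\times\YY$ and all $\bar w\in W_s$,
\begin{align}
\Phi(v)&\ge\langle g,y\rangle-\tfrac12\langle C(w)g,g\rangle-K(1+|v|)\,\mathcal E(g),\label{lower}\\
\Phi\big(\bar w,C(\bar w)g\big)&\le\tfrac12\langle C(\bar w)g,g\rangle+K\mathcal E(g).\label{upper}
\end{align}
\end{lmm}
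\begin{proof}
We first note that
\begin{align}\label{freeze}
\big|\big\langle\big(C_{\sss(|g|)}(w)-C(w)\big)g,g\big\rangle\big|\le(1+|w|)\big(|g|^2+\eps^{3/2}\big)\qquad\text{if }0<|g|\le\eps^{1/4}.
\end{align}
For $|g|\ge\eps$ this follows from \eqref{slow2}. For $|g|<\eps$, the left-hand side is at most $K(1+|w|)|g|^2\log^2(1/|g|)$ by \eqref{slow1}, which suffices.

Together with \eqref{moreau}, this proves \eqref{lower} for $|g|\le\eps^{1/4}$. For $|g|>\eps^{1/4}$, use $\Phi\ge0$ and
\[
\langle g,y\rangle-\tfrac12\langle C(w)g,g\rangle\le(1+|v|)\big(|g|+M|g|^2\big)\le2(1+|v|)\eps^{-1}|g|^5.
\]

For \eqref{upper}, put $\bar C:=C(\bar w)$ and $y:=\bar Cg$. It suffices to bound each $\ell_{g'}(\bar w,y)$. If $|g'|\le\eps^{1/4}$, then \eqref{freeze} gives
\[
\ell_{g'}(\bar w,y)\le\tfrac12\langle\bar Cg,g\rangle-\tfrac12\langle\bar C(g'-g),g'-g\rangle+K\big(|g'-g|^2+|g|^2+\eps^{3/2}\big).
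\]
Since $\bar C\succeq\frac12s^{-2}I$, the terms in $g'-g$ have a nonpositive sum for small $\eps$.

If $|g'|>\eps^{1/4}$, then $\sss(|g'|)\ge s$. So $\bar w\in W_{\sss(|g'|)}$, and $\ell_{g'}(\bar w,y)\le|g'||y|-\frac14|g'|^2$ by (A2). This is at most $|y|^2$, and it is nonpositive unless $|y|>\eps^{1/4}/4$. It is therefore at most $64\eps^{-3/4}|y|^5\le M\eps^{-3/4}|g|^5\le\mathcal E(g)$.
\end{proof}

We write the batch at step $k$ as $\Phi-\sigma_k\langle\xi,\cdot\rangle$, where the $\sigma_k$ are independent uniform signs, and we add independent signs $\sigma_k$ for $k\le0$. Let $\bar w$ be a curve as in Theorem \ref{th:averaging}. For $k\in\mathbb Z$, set
\[
\bar w_k:=\bar w\big(\max\{k,0\}\eps^2\big),\qquad\bar C_k:=C(\bar w_k),\qquad H_k:=\bar C_k^{-1}.
\]
By (A1) and (A2), $M^{-1}I\preceq H_k\preceq2I$, so $\|I-\eps H_k\|\le1-\eps/M$. We will compare the scheme with the linear process
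\[
Y_k:=\eps\sum_{i\le k}\sigma_i(I-\eps H_{k-1})\cdots(I-\eps H_i)\xi,\qquad g_k:=H_kY_k,
\]
where the product is empty for $i=k$. It satisfies $Y_{k+1}=Y_k-\eps g_k+\eps\sigma_{k+1}\xi$.

\begin{lmm}\label{lem:linear}
For small $\eps$ and all $k$, the following estimates hold.
\begin{itemize}
\item[(i)] $\big\|\E[g_k\otimes g_k]-\eps G[\bar C_k]\big\|_1\le M\eps^2$.
\item[(ii)] $\E|Y_k|^2\le M\eps$ and $\|\mathcal E(g_k)\|_{L^2}\le K\eps s^3$.
\item[(iii)] Let $Z$ be a bounded operator depending on finitely many signs, and suppose that reversing any one sign changes $Z$ by at most $\delta$ in norm. Then
\[
\big|\E\langle Zg_k,g_k\rangle-\tr\big(\E[Z]\,\E[g_k\otimes g_k]\big)\big|\le M\delta\sqrt\eps.
\]
\end{itemize}
\end{lmm}
\begin{proof}
The operators $\Delta_k:=\E[Y_k\otimes Y_k]-\eps G[H_k]$ are bounded in trace norm uniformly in $k\in\mathbb Z$, and
\[
\Delta_{k+1}=(I-\eps H_k)\Delta_k(I-\eps H_k)+\eps^3H_kG[H_k]H_k-\eps\big(G[H_{k+1}]-G[H_k]\big).
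\]
Since $|\bar w_{k+1}-\bar w_k|\le\kappa\eps^2$, estimate \eqref{lyap} gives $\|\Delta_{k+1}\|_1\le(1-\eps/M)\|\Delta_k\|_1+M\eps^3$. Taking the supremum over $k$ yields $\|\Delta_k\|_1\le M\eps^2$. This proves the bound on $\E|Y_k|^2$ and, by the identity in \eqref{lyap}, item (i).

By (i) and (A2), $\E|g_k|^2\le K\eps s^3$. We can write $g_k=\sum_{i\le k}\sigma_i\eta_i$ with deterministic vectors satisfying $\sum_i|\eta_i|\le M$. The Kahane--Khintchine inequality \cite[Theorem 4.7]{LT} gives $\|g_k\|_{L^{10}}\le K\|g_k\|_{L^2}$. Hence $\|\mathcal E(g_k)\|_{L^2}\le K\eps s^3+K\eps^{3/2}$, which proves (ii).

Finally,
\[
\E\langle Zg_k,g_k\rangle=\sum_i\langle\E[Z]\eta_i,\eta_i\rangle+\sum_i\E\big[\sigma_i\langle Z\eta_i,g_k-\sigma_i\eta_i\rangle\big].
\]
The first sum is the trace in (iii). The vector $g_k-\sigma_i\eta_i$ does not depend on $\sigma_i$. Averaging first over $\sigma_i$, we bound the absolute value of the $i$-th term of the second sum by $\delta|\eta_i|\,\|g_k\|_{L^2}$. This proves (iii).
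\end{proof}

\begin{proof}[Proof of Theorem \ref{th:averaging}]
It remains to prove \eqref{track}. Let $k\ge0$ and $b_k:=(\bar w_{k+1}-\bar w_k)/\eps^2$, so that $|b_k|\le\kappa$. By \eqref{lyap}, the function $\mathcal D_s(w,\cdot)$ is $M(1+|w|)$-Lipschitz on $W_s$. Averaging \eqref{VI} over $[k\eps^2,(k+1)\eps^2]$ therefore gives
\begin{align}\label{VIk}
\mathcal D_s(w,\bar w_k)\le\langle b_k,w-\bar w_k\rangle+Ks^3(1+|w|)\qquad\forall w\in\WW.
\end{align}
Let $v_0=(\bar w_0,0)$, $a_k:=(\bar w_k,Y_k)$ and $e_k:=v_k-a_k$. Write
\[
\hat v=(\hat w,\hat y):=v_{k+1}-\eps\sigma_{k+1}(0,\xi)=v_k-\eps\gamma.
\]
The linear part of the batch potential cancels in \eqref{three}, so $\gamma$ satisfies that inequality with $\Phi$ in place of $\Phi_j$. As $|\gamma|\le K$, we obtain
\[
|\hat v-a_k|^2\le|e_k|^2+2\eps\langle\gamma,a_k-\hat v\rangle\le|e_k|^2+2\eps\big(\Phi(a_k)-\Phi(\hat v)\big)+K\eps^3.
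\]
Since $e_{k+1}=\hat v-a_k+\eps(-\eps b_k,g_k)$, it follows that
\begin{align}\label{recursion}
|e_{k+1}|^2\le|e_k|^2+2\eps R_k+\eps^2|g_k|^2+K\eps^3,
\end{align}
where
\[
R_k:=\Phi(a_k)-\Phi(\hat v)+\langle g_k,\hat y-Y_k\rangle-\eps\langle b_k,\hat w-\bar w_k\rangle.
\]
Apply Lemma \ref{lem:quadratic} with $g=g_k$, and recall that $Y_k=\bar C_kg_k$. The terms $\langle g_k,\hat y\rangle$ cancel, leaving
\[
R_k\le\tfrac12\big\langle\big(C(\hat w)-\bar C_k\big)g_k,g_k\big\rangle-\eps\langle b_k,\hat w-\bar w_k\rangle+K(1+|\hat v|)\,\mathcal E(g_k).
\]
Reversing one sign changes $v_{k+1}$ by at most $2L\eps$, because each step has length at most $L\eps$ and the later steps are nonexpansive. The vector $\hat w$ is the first component of $v_{k+1}$. So Lemma \ref{lem:linear}(iii) applies to $Z=C(\hat w)-\bar C_k$ with $\delta=M\eps$. Using also items (i) and (ii) of that lemma, we get
\[
\E R_k\le\eps\,\E\big[\mathcal D_s(\hat w,\bar w_k)-\langle b_k,\hat w-\bar w_k\rangle\big]+\big(M\eps^{3/2}+K\eps s^3\big)\big(1+\|\hat v\|_{L^2}\big).
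\]
Now use \eqref{VIk} and the bound $\|\hat v\|_{L^2}\le K+\|e_k\|_{L^2}$. They give $\E R_k\le K\eps s^3(1+\E|e_k|^2)$, and \eqref{recursion} becomes
\[
1+\E|e_{k+1}|^2\le(1+K\eps^2s^3)\big(1+\E|e_k|^2\big).
\]
As $\E|e_0|^2=\E|Y_0|^2\le M\eps$, we conclude that $\E|e_k|^2\le M\eps+Kk\eps^2s^3$ whenever $k\eps^2\le s^{-3}$. Take $k=\lfloor\theta/\eps^2\rfloor$. Since $\E|Y_k|^2\le M\eps\le s^3$ and $|\bar w_k-\bar w(\theta)|\le\kappa\eps^2$, estimate \eqref{track} follows.
\end{proof}

\subsection{Realization of monotone fields}
Let $S\subset\XX$ be nonempty, bounded, closed and convex. Let $J_s:S\to S$, $s\in(0,1]$, be nonexpansive maps that depend continuously on $s$ in the supremum norm. The equation
\begin{align}\label{ode}
\sqrt s\,\dot x=J_sx-x
\end{align}
defines a contraction semiflow $T_s$ on $S$; see \cite[Chapter I]{Br}. The map $P_s:=I-J_s$ is monotone and $2$-Lipschitz on $S$. It takes values in the closed ball $\mathbb B\subset\XX$ of radius $\diam S$ centered at the origin. Its Fitzpatrick function \cite{Fi} is
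\[
f_s(x,p):=\sup_{x'\in S}\big\{\langle x,P_sx'\rangle+\langle x',p\rangle-\langle x',P_sx'\rangle\big\},\qquad(x,p)\in\XX^2.
\]
This function is convex. Its Lipschitz constant and its values on $S\times\mathbb B$ are bounded independently of $s$. If $\bar x\in S$ and $\bar p=P_s\bar x$, monotonicity gives $f_s(\bar x,\bar p)=\langle\bar x,\bar p\rangle$, and hence
\begin{align}\label{fitz}
f_s(x,p)-f_s(\bar x,\bar p)\ge\langle x,\bar p\rangle+\langle\bar x,p\rangle-2\langle\bar x,\bar p\rangle\qquad\forall(x,p)\in\XX^2.
\end{align}

The skew-symmetric part of the force comes from a fixed system in $\R^3$. Set
\[
D:=\diag(1,2,3),\qquad\xi_0:=(1,2,3),\qquad\alpha:=(6,-6,0),\qquad\beta:=(0,10,-10).
\]
The solution of $DG_0+G_0D=\xi_0\otimes\xi_0$ has entries $ij/(i+j)$, so $\tr G_0=3$. The matrix $N:=G_0D^{-1}$ has entries $i/(i+j)$. All entries of $N+N^\top$ equal one, and the coordinates of each of $\alpha$ and $\beta$ sum to zero. Therefore
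\begin{align}\label{skew}
\begin{gathered}
\langle\alpha,N\alpha\rangle=\langle\beta,N\beta\rangle=0,\\
\langle\beta,N\alpha\rangle=-\langle\alpha,N\beta\rangle=60\big(\tfrac23-\tfrac12-\tfrac34+\tfrac35\big)=1.
\end{gathered}
\end{align}

Take $\WW:=\XX^2$, $\YY:=\R^3\times\XX$, $\xi:=(\xi_0,0)$ and $W_s:=S\times s\mathbb B$. For a given $s$, we write the points of $\WW$ as $w=(x,sp)$. Put
\[
E:=x\otimes\alpha+p\otimes\beta:\R^3\to\XX,\qquad\rho:=\dist\big((x,p),S\times\mathbb B\big),
\]
and define
\begin{align}\label{As}
A_s(w):=\begin{pmatrix}D&sE^*\\ sE&sI\end{pmatrix}-\Big(\tfrac23s^2f_s(x,p)+\rho\Big)I.
\end{align}

\begin{lmm}\label{lem:family}
For $s_0$ small enough, the family \eqref{As} is admissible, with $W_0=S\times\{0\}$. Moreover, if $\bar x\in S$, $\bar p=P_s\bar x$ and $\bar w=(\bar x,s\bar p)$, then
\begin{align}\label{force}
\mathcal D_s(w,\bar w)\le-2s^2\langle\bar p,x-\bar x\rangle+Ks^3\qquad\forall w=(x,sp)\in\WW.
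\end{align}
\end{lmm}
\begin{proof}
The first term of \eqref{As} is affine in $(x,p)$, while $f_s$ and $\rho$ are convex. All three are $K$-Lipschitz in $(x,p)$, hence $(K/s)$-Lipschitz in $w$. Since $\|E\|+|f_s|\le K(1+\rho)$, we have
\[
A_s(w)\preceq\big(3+Ks(1+\rho)-\rho\big)I\preceq4I
\]
for small $s$. This proves (A1). Property (A3) follows from the same Lipschitz bounds and from $|f_s-f_{s'}|(x,p)\le K(1+|x|)\sup_S|J_s-J_{s'}|$.

For a fixed $w\notin S\times\{0\}$, the number $\rho$ stays bounded away from zero as $s\to0^+$. The lower right block of $A_s(w)$ is at most $\big(s+Ks^2(1+\rho)-\rho\big)I$, which is negative for small $s$. This proves (A4).

Now let $w\in W_s$, so that $\rho=0$ and $\|E\|+|f_s|\le K$. For $g=(g_1,g_2)\in\YY$ and small $s$,
\[
\langle A_s(w)g,g\rangle\ge|g_1|^2+s|g_2|^2-Ks|g_1||g_2|-Ks^2|g|^2\ge\tfrac s2|g|^2.
\]
Put $\mu:=\frac23s^2f_s(x,p)=O(s^2)$. The blocks of $G=G[A_s(w)]$ satisfy
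\begin{align*}
(D-\mu I)G_{11}+G_{11}(D-\mu I)&=\xi_0\otimes\xi_0-s\big(E^*G_{21}+G_{21}^*E\big),\\
G_{21}\big(D+(s-2\mu)I\big)&=-s\big(EG_{11}+G_{22}E\big),\\
2(s-\mu)G_{22}&=-s\big(EG_{21}^*+G_{21}E^*\big).
\end{align*}
The first and third equations give $\|G_{11}\|_1\le K(1+s\|G_{21}\|_1)$ and $\|G_{22}\|_1\le K\|G_{21}\|_1$. The second then gives $\|G_{21}\|_1\le Ks(1+\|G_{21}\|_1)$, so $\|G_{21}\|_1\le Ks$. Substituting back, we find, in trace norm,
\begin{align}\label{expansion}
G_{11}=G_0+O(s^2),\qquad G_{22}=O(s),\qquad G_{21}=-sEN+O(s^2).
\end{align}
In particular $\tr G=3+O(s)$, which completes the proof of (A2).

To prove \eqref{force}, let $\bar E$ and $\bar G$ correspond to $\bar w$, and let $w$ be arbitrary. By \eqref{expansion},
\begin{align*}
\mathcal D_s(w,\bar w)&=s\tr\big((E-\bar E)^*\bar G_{21}\big)-\tfrac12\Big(\tfrac23s^2\big(f_s(x,p)-f_s(\bar x,\bar p)\big)+\rho\Big)\tr\bar G\\
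&\le-s^2\tr\big((E-\bar E)^*\bar EN\big)-s^2\big(f_s(x,p)-f_s(\bar x,\bar p)\big)-\rho+Ks^3(1+\rho).
\end{align*}
By \eqref{skew}, $\tr(E^*\bar EN)=\langle x,\bar p\rangle-\langle p,\bar x\rangle$, and in particular $\tr(\bar E^*\bar EN)=0$. When we insert this and \eqref{fitz}, the terms $\langle p,\bar x\rangle$ cancel. Since $Ks^3\le1$ for small $s$, we obtain \eqref{force}.
\end{proof}

\begin{prpstn}\label{prop:tracking}
Let $\Phi$ and $\sss$ be given by Theorem \ref{th:averaging} for the family \eqref{As}, and set
\[
\tau_\eps:=\frac1{2\eps\,\sss(\eps)^{5/2}}.
\]
For small $\eps$ we have $\tau_\eps\le\omega(\eps)/\eps$ and, with $s=\sss(\eps)$,
\begin{align}\label{final}
\E\big|v_\eps^x(\tau_\eps t)-T_s(t)x\big|^2\le K\sqrt s\,(1+t)\qquad\forall x\in S,\quad\forall t\in[0,s^{-1/2}].
\end{align}
\end{prpstn}
\begin{proof}
The bound on $\tau_\eps$ follows from \eqref{slow1}. Put $\bar x(\theta):=T_s(2s^{5/2}\theta)x$, $\bar p:=P_s\bar x$ and $\bar w:=(\bar x,s\bar p)\in W_s$. Then $\dot{\bar x}=-2s^2\bar p$. Since $P_s$ is $2$-Lipschitz, the second component of $\bar w$ is $Ks^3$-Lipschitz. Thus \eqref{force} implies \eqref{VI}, with $\kappa$ independent of $s$ and $x$. Apply \eqref{track} at $\theta=t/(2s^{5/2})$. Dropping the component $s\bar p$ from the initial datum and from the comparison point changes the $L^2$ distance by at most $2s\diam S$. This gives \eqref{final}.
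\end{proof}

\subsection{Proofs of the existence results}\label{sub:proofs}
We use the convergence of Yosida approximations \cite[Chapter III]{Br}. If $T$ is generated by $B$ as in \eqref{monotone} and $x(0)\in S$, then the solution of $\lambda\dot x=(I+\lambda B)^{-1}x-x$ converges to $T(\cdot)x(0)$, locally uniformly in time, as $\lambda\to0^+$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $B$ generate $T$, and let $J_s$ be the restriction of $(I+\sqrt sB)^{-1}$ to $S$. These maps are nonexpansive and take values in $S$. The resolvent identity gives $\sup_S|J_s-J_{s'}|\le\big|1-\sqrt{s'/s}\big|\diam S$, so they depend continuously on $s$. Equation \eqref{ode} is the Yosida approximation with $\lambda=\sqrt s$. As $\sss(\eps)\to0$, Proposition \ref{prop:tracking} gives \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:universal}]
For a nonexpansive map $J:S\to S$ and $\lambda>0$, let $T^{J,\lambda}$ be the semiflow of $\lambda\dot x=Jx-x$. By monotonicity of $I-J$,
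\begin{align}\label{perturb}
\big|T^{J,\lambda}(t)x-T^{J',\lambda}(t)x\big|\le\frac t\lambda\sup_S|J-J'|.
\end{align}
As $S$ is compact, its nonexpansive self-maps have a countable subset $\mathcal J$ that is dense in the supremum norm. List the elements of $\mathcal J\times\{1,\frac12,\frac13,\dots\}$ as $(J^i,\lambda_i)$, $i\ge1$, repeating each one infinitely often. Choose $q_i$ strictly decreasing to zero with $q_i\le\lambda_i^2$, and set
\[
J_{q_i}:=\Big(1-\frac{\sqrt{q_i}}{\lambda_i}\Big)I+\frac{\sqrt{q_i}}{\lambda_i}J^i.
\]
Extend $s\mapsto J_s$ linearly between these values and as a constant on $[q_1,1]$. Then $T_{q_i}=T^{J^i,\lambda_i}$. Take the problem and the time scale of Proposition \ref{prop:tracking}.

Let $F_k:S\to S$, $k\ge1$, be any nonexpansive maps. For each large $k$, choose $i\ge k$ with $\lambda_i=1/k$ and $\sup_S|J^i-F_k|\le k^{-2}$, and then choose $\eps_k$ with $\sss(\eps_k)=q_i$. We have $\eps_k\to0^+$. By \eqref{final} and \eqref{perturb},
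\begin{align}\label{diagonal}
\sup_{x\in S}\ \sup_{t\le t_0}\E\big|v_{\eps_k}^x(\tau_{\eps_k}t)-T^{F_k,1/k}(t)x\big|^2\longrightarrow0\qquad\forall t_0>0.
\end{align}
For (i), take $F_k=(I+B/k)^{-1}$, where $B$ generates the given semiflow.

For (ii), take $F_k\equiv x^*$. Then $|T^{F_k,1/k}(1)x-x^*|\le e^{-k}\diam S$, so \eqref{diagonal} gives
\[
\delta_k:=\sup_{x\in S}\|v_{\eps_k}^x(\tau_{\eps_k})-x^*\|_{L^2}\longrightarrow0.
\]
Restart the scheme at time $t$ from the projection of $v_{\eps_k}^{u_0}(t)$ onto $S$, which is independent of the future batches. As in \eqref{restart},
\[
\|v_{\eps_k}^{u_0}(t+\tau_{\eps_k})-x^*\|_{L^2}\le\big\|\dist\big(v_{\eps_k}^{u_0}(t),S\big)\big\|_{L^2}+\delta_k+L\eps_k.
\]
Lemma \ref{lem:distance} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gradient}(ii)]
The function $c:=e^{-V/\nu}$ is concave and Lipschitz on $S$, and lies between two positive constants. Take $\WW:=\XX$, $\YY:=\R$, $\xi:=2\sqrt\nu$, $W_s:=S$ and
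\[
A_s(x):=\sup_{x'\in S}\big\{c(x')-|x-x'|/s\big\}.
\]
This function is concave and $(1/s)$-Lipschitz. It equals $c$ on $S$ for small $s$, and it tends to $-\infty$ outside $S$ as $s\to0^+$. Also $|A_s(x)-A_{s'}(x)|\le K|1/s-1/s'|(1+|x|)$. Hence the family is admissible for small $s_0$, and
\[
\mathcal D_s(x,\bar x)=\nu\,\frac{A_s(x)-c(\bar x)}{c(\bar x)}.
\]
Let $\bar p$ be the minimal norm subgradient of $V$ at $\bar x\in S$. By concavity of $c$ and the chain rule for directional derivatives,
\[
c(x')-c(\bar x)\le-\frac{c(\bar x)}\nu\langle\bar p,x'-\bar x\rangle\qquad\forall x'\in S.
\]
For small $s$ we have $c(\bar x)|\bar p|/\nu\le1/s$, uniformly in $\bar x$. The inequality then extends to $A_s$ on all of $\XX$, that is, $\mathcal D_s(x,\bar x)\le-\langle\bar p,x-\bar x\rangle$. The orbits of $T_V$ are uniformly Lipschitz and satisfy $\dot{\bar x}=-\bar p$ a.e., so they satisfy \eqref{VI}. The result follows from \eqref{track}.
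\end{proof}

\section{Applications to optimization and evolution equations}\label{sec:applications}

\subsection{Modified losses}
A common way to describe the bias of a stochastic method is to compare its mean with the gradient flow of a modified loss that depends on the step size; see \cite{SDBD}. The following lower bound shows that no convex correction can extend the estimates of \cite{DH} past the scale $1/\eps$, even for the mean trajectory.

\begin{crllr}
Let $\omega(\eps)\to+\infty$ as $\eps\to0^+$. There are an additive smooth problem on $\R^9$ and a minimizer $x$ with the following property. For each $\eps$, let $\tilde u_\eps$ be any gradient flow trajectory of any proper lower semicontinuous convex function $\tilde\Phi_\eps$ on $\R^9$. Then
\[
\liminf_{\eps\to0^+}\ \sup_{t\le\omega(\eps)/\eps}\big|\E v_\eps^x(t)-\tilde u_\eps(t)\big|\ge\tfrac12.
\]
\end{crllr}
\begin{proof}
Apply Theorem \ref{th:main}, with $\omega/(2\pi)$ in place of $\omega$, to the rotation of the closed unit disc at unit angular speed. Take $x$ on the unit circle. Let $\delta_\eps$ be the supremum in the statement, and put $t_\eps:=2\pi\tau_\eps$. The means at the times $0$, $t_\eps/2$ and $t_\eps$ tend to $x$, $-x$ and $x$.

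Convex gradient trajectories are self-contracted \cite{DLS}. Indeed, for a.e. $t<t_\eps$,
\[
\frac12\frac d{dt}|\tilde u_\eps(t)-\tilde u_\eps(t_\eps)|^2\le\tilde\Phi_\eps(\tilde u_\eps(t_\eps))-\tilde\Phi_\eps(\tilde u_\eps(t))\le0.
\]
Comparing $t=t_\eps/2$ with $t=0$ gives $2-2\delta_\eps\le2\delta_\eps+o(1)$.
\end{proof}

\subsection{Sparse selection}
Let $S\subset\R^n$ be compact and convex, and suppose that $V(x)=\sum_i|x_i|$ is not constant on $S$. Then $V$ is affine and nonconstant on some segment in $S$, where $e^{-V/\nu}$ is strictly convex for every $\nu>0$. By Theorem \ref{th:gradient}, no smooth problem has the gradient flow of the $\ell^1$ norm on $S$ as its long-time limit on the scale $1/\eps$. By Theorem \ref{th:main}, some problem does on a slightly longer scale. In contrast, $V(x)=|x|^2$ occurs on the scale $1/\eps$, since $e^{-|x|^2/\nu}$ is concave on $S$ for $\nu\ge2\max_S|x|^2$.

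\subsection{The Schr\"odinger equation}
Regard $\XX=L^2(\R^d;\mathbb C)$ as a real Hilbert space, and let $S$ be its closed unit ball. The maps $T(t)=e^{it\Delta}$ form a contraction semiflow on $S$. Theorem \ref{th:main} gives two fixed convex potentials on $\XX^3\times\R^3$ whose mini-batch descent flow, after a change of time scale, converges to the solution of $i\partial_t\psi+\Delta\psi=0$ for every initial datum in $S$. The limit is reversible, although every piece of the approximating trajectory is a convex gradient flow. Since $|T(t+h)\psi-T(t)\psi|$ does not depend on $t$, Theorem \ref{th:scale}(ii) shows that any smooth problem with this limit needs $\eps\tau_\eps\to+\infty$.

\appendix
\section{Distance to the minimizers for large times}
The following lemma is proved by the standard exponential drift argument of Hajek \cite{Ha}.

\begin{lmm}\label{lem:distance}
For a smooth problem on a finite dimensional space $\HH$,
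\[
\lim_{\eps\to0^+}\ \sup_{u_0\in\HH}\ \limsup_{t\to\infty}\ \E\dist\big(v_\eps^{u_0}(t),S\big)^2=0.
\]
\end{lmm}
\begin{proof}
Write $d:=\dist(\cdot,S)$ and fix $r>0$. By convexity and the compactness of $\{d=r\}$, there is $c>0$ such that $\Phi-\min\Phi\ge c\,d$ on $\{d\ge r\}$. Use \eqref{onestep} with $a$ equal to the projection of $v$ onto $S$. For $d(v)\ge r$ and small $\eps$,
\[
\sum_j\pi_jd(Q_j(v))\le\big(d(v)^2-2c\eps d(v)+K\eps^2\big)^{1/2}\le d(v)-\frac{c\eps}2.
\]
Moreover, $|d(Q_j(v))-d(v)|\le L\eps$ for all $v$. Let $U:=\exp\big((d-r)/\sqrt\eps\big)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get, for small $\eps$,
\[
\sum_j\pi_jU(Q_j(v))\le\Big(1-\frac{c\sqrt\eps}4\Big)U(v)+3\qquad\forall v\in\HH,
\]
where the last term covers the case $d(v)<r$. Hence $\limsup_k\E U(v_k)\le12/(c\sqrt\eps)$ for every initial datum. As $d^2\le2r^2+4\eps U$, it follows that $\limsup_k\E d(v_k)^2\le2r^2+48\sqrt\eps/c$. Let $\eps\to0^+$ and then $r\to0^+$.
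\end{proof}

\end{document}
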